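# Sharp normal approximation for the nearest neighbor estimate of the residual variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Devroye, Györfi, Lugosi, and Walk proved that their nearest neighbor estimate of the second moment of a regression function is asymptotically normal when $X\in\mathbb R^d$ has a density and the response is bounded. We replace this limit law by a non-asymptotic theorem valid for every distribution of $X$ on a complete separable metric space. It bounds all cumulants, the Kolmogorov distance, and the relative error of the normal tail. For a fixed nondegenerate distribution on $\mathbb R^d$, the bounds have the same order as for sums of independent variables. Geometry enters only through the constant $H$ in Stone's inequality. When the rescaled variance is bounded away from zero, the worst-case Kolmogorov distance has exact order $\min(1,H\log H/\sqrt n)$. We also prove a sub-Gaussian inequality and show that the largest variance over densities on $\mathbb R^d$ has order $\min(1,\kappa_d/n)$, where $\kappa_d$ is the strict kissing number. This answers a question of the above authors and corrects their dimension-free bounds.

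**Key words:** residual variance, nearest neighbors, Cramér-type deviations, cumulants, concentration inequalities, kissing number.

## 1 Introduction

This paper determines how accurately, and up to what dimension, the normal law describes the nearest neighbor estimate of the residual variance. We prove a normal approximation with relative error, with no condition on the distribution of the observation vector and no smoothness of the regression function. We then show that its dependence on the sample size and on the geometry cannot be improved.

The setting is the following. Let $X$ have distribution $\mu$ on a complete separable metric space $(\mathcal X,\rho)$, the main example being Euclidean space. Let $Y$ be a real response with $\mathbb EY^2<\infty$, and write $m(x)=\mathbb E[Y\mid X=x]$. No predictor of $Y$ from $X$ has mean squared error below the *residual variance*
$$L^*=\mathbb E[(Y-m(X))^2]=\mathbb E[Y^2]-S^*,\qquad S^*=\mathbb E[m(X)^2].$$
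Only $S^*$ is difficult to estimate. The data are $2n$ independent copies of $(X,Y)$, arranged in two samples $D_n=\{(X_i,Y_i)\}_{i\le n}$ and $D_n'=\{(X_i',Y_i')\}_{i\le n}$.

Devroye, Györfi, Lugosi, and Walk [7] introduced a nearest neighbor estimate $S_n$ of $S^*$. Their main theorem is a central limit theorem, without a rate, for bounded $Y$ and a fixed density on $\mathbb R^d$. They asked for a non-asymptotic counterpart with Gaussian tails.

Related statistics have been studied extensively. Chatterjee [4] and Lachièze-Rey, Schulte, and Yukich [12] bound the additive error of normal approximation for nearest neighbor functionals. Lin and Han [13] prove asymptotic normality of the Azadkia–Chatterjee coefficient, and bias correction and efficiency are treated in [1] and [5]. Moderate deviations of geometric functionals are obtained by Baryshnikov, Eichelsbacher, Schreiber, and Yukich [3] and by Eichelsbacher, Raič, and Schreiber [9]. These two papers rely on spatial stabilization and hence on regularity of the sampling density. For nearest neighbor functionals, the cumulant bounds of [9] grow like $(k!)^{1+\gamma}$ with $\gamma>0$, which shortens the range in which the normal tail is valid.

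We obtain cumulant bounds with $\gamma=0$ for every distribution of $X$. In fixed dimension, they give the classical ranges $o(n^{1/6})$ for the normal tail and $o(n^{1/2})$ for its logarithm. The constants are universal, so the distribution and the dimension may also vary with $n$, and we find the exact threshold for uniform asymptotic normality in terms of Stone's constant. The main step is to show that the Laplace transform of $S_n$ has no complex zeros near the origin. As in [7], the response is bounded and the estimate is centered at its expectation.

Section 2 contains the normal approximation (Theorem 1), the concentration inequality (Theorem 2), and the lower bounds (Theorem 3). Section 3 describes a consequence for variable selection. Section 4 contains the proofs.

Throughout, $c$ and $C$ are positive universal constants that may change from line to line. We write $a\asymp b$ if $cb\le a\le Cb$.

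## 2 The nearest neighbor estimate and its normal approximation

Attach to every observation an independent mark, uniform on the circle $\mathbb T=\mathbb R/\mathbb Z$. Among points at equal distance from a query, we prefer the one whose mark is closest to the mark of the query. If $\mu$ has a density on $\mathbb R^d$, the marks play no role. Let $m_n(X_i')$ be the label of the nearest neighbor of $X_i'$ in $D_n$. The estimate of [7] is
$$S_n=\frac1n\sum_{i=1}^nY_i'\,m_n(X_i').$$
Put $M_2(x)=\mathbb E[Y^2\mid X=x]$ and
$$\sigma_1^2=\int M_2^2\,d\mu-\Big(\int m^2\,d\mu\Big)^2.$$
Theorem 1 of [7] states that if $\mu$ has a density on $\mathbb R^d$, $Y$ is bounded, and $\sigma_1>0$, then
$$\sqrt n\,(S_n-\mathbb ES_n)\xrightarrow{\mathcal D}N(0,\sigma^2),\qquad \sigma^2=\sigma_1^2+\alpha(d)\int(M_2-m^2)m^2\,d\mu. \tag{2.1}$$
Here $\alpha(d)\in[1,2]$ is the limiting second moment of $n$ times the measure of a Voronoi cell [6].

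Our bounds involve one geometric quantity. Let $f_k$ be the density, with respect to $\mu$, of the nearest neighbor of $X_1'$ among $X_1,\dots,X_k$. This is the neighbor-selection density studied by Györfi, Pestov, Walk, and Weiss [11]. Define
$$H_n=\max_{1\le k\le n}\|f_k\|_{L_\infty(\mu)}.$$
Thus $H_n$ is the best constant in Stone's domination inequality [17] for samples of size at most $n$. It is large when some points are *hubs*, that is, nearest neighbors of many others [15]. Always $1\le H_n\le n$.

Let $\tau_d$ be the largest number of unit vectors in $\mathbb R^d$ with pairwise angles at least $\pi/3$. Let $\kappa_d$ be the corresponding number for angles strictly greater than $\pi/3$. The usual covering and packing arguments give $e^{d/8}\le\kappa_d\le\tau_d\le3^d$. By Lemma 1 below,
$$H_n\le\tau_d+2\ \text{ for every }\mu\text{ on }\mathbb R^d,\qquad H_n\le\kappa_d\ \text{ if }\mu\text{ has a density}. \tag{2.2}$$

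Write $\Gamma_k$ for the $k$-th cumulant and $\Phi$ for the standard normal distribution function, and set
$$s_n^2=n\operatorname{Var}(S_n),\qquad W_n=\frac{\sqrt n\,(S_n-\mathbb ES_n)}{s_n},\qquad \delta_n=\sup_x|\mathbb P\{W_n\le x\}-\Phi(x)|.$$

**Theorem 1.** *Let $\mu$ and $n$ be arbitrary. Assume that $|Y|\le L$ and $s_n>0$, and put*
$$\epsilon_n=\frac{H_nL^2}{s_n\sqrt n}\,\log\Big(2+\frac{H_nL^4}{s_n^2}\Big).$$
*Then*
$$|\Gamma_k(W_n)|\le(k-2)!\,(C\epsilon_n)^{k-2}\quad(k\ge3),\qquad\qquad \delta_n\le C\epsilon_n. \tag{2.3}$$
*Moreover, for either sign and all $x\ge0$ with $(1+x)\epsilon_n\le c$,*
$$\left|\log\frac{\mathbb P\{\pm W_n\ge x\}}{1-\Phi(x)}\right|\le C(1+x^3)\,\epsilon_n. \tag{2.4}$$

For a fixed distribution, the nondegeneracy condition of [7] suffices to control $s_n$.

**Corollary 1.** *Fix a distribution of $(X,Y)$ with $Y$ bounded and $\sigma_1>0$. Assume that $\sup_nH_n<\infty$, as is the case for every $\mu$ on $\mathbb R^d$. Then $\liminf_n s_n\ge\sigma_1$ and $\delta_n=O(n^{-1/2})$. Furthermore,*
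$$\frac{\mathbb P\{\pm W_n\ge x_n\}}{1-\Phi(x_n)}\to1\qquad\text{if }0\le x_n=o(n^{1/6}),$$
*and*
$$\frac{\log\mathbb P\{\pm W_n\ge x_n\}}{x_n^2}\to-\frac12\qquad\text{if }x_n\to\infty,\ x_n=o(n^{1/2}).$$
*If $\mu$ has a density on $\mathbb R^d$, then $s_n\to\sigma$.*

There is also a non-asymptotic lower bound. If $\operatorname{Var}(Y\mid X)\ge b$ almost surely, then
$$s_n^2\ge\mathbb E\big[\operatorname{Var}(Y_1'\mid X_1')\,m_n(X_1')^2\big]\ge b^2. \tag{2.5}$$

The next theorem covers deviations of every size.

**Theorem 2.** *Let $\mu$ and $n$ be arbitrary and $|Y|\le L$. Then $s_n^2\le10^4H_nL^4$, and for all $t>0$,*
$$\mathbb P\{\sqrt n\,|S_n-\mathbb ES_n|\ge t\}\le2\exp\Big(-\frac{t^2}{4\cdot10^4\,H_nL^4}\Big).$$

Neither the factor $H_n$ in these theorems nor the logarithm in $\epsilon_n$ can be removed.

**Theorem 3.** *(i) There are positive universal constants $b,h_0,n_0$ such that, for $n\ge n_0$ and $h\ge h_0$,*
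$$\sup\delta_n\asymp\min\Big(1,\frac{h\log h}{\sqrt n}\Big).$$
*The supremum is over all distributions, with $X$ in a Euclidean space of any dimension, for which $|Y|\le1$, $s_n\ge b$, and $H_n\le h$.*

*(ii) For all $n$ and $d$,*
$$\frac{\min(n,\kappa_d)}{1600}\le\sup\, n\operatorname{Var}(S_n)\le10^4\min(n,\kappa_d).$$
*The supremum is over all distributions for which $|Y|\le1$ and $X$ has a density on $\mathbb R^d$.*

*(iii) If $\kappa_d\ge\sqrt n$, the class in (ii) contains a distribution with $s_n\ge1/72$ and $\mathbb P\{W_n\ge-18\}=1$.*

Thus the central limit theorem holds uniformly over the class in (i) if and only if $h\log h=o(\sqrt n)$. Over densities on $\mathbb R^d$ with $|Y|\le 1$ and $s_n\ge1/72$, it holds uniformly if $d\kappa_d=o(\sqrt n)$ and fails if $\kappa_d\ge\sqrt n$. We do not know whether the factor $d$ is needed here.

**Remark.** Theorems 2 and 3 of [7] state variance and tail bounds with constants independent of $d$. Each implies $n\operatorname{Var}(S_n)\le CL^4$, so Theorem 3(ii) shows that they cannot hold as stated. Both rest on Lemma 1 of [7], the bound $n^k\mathbb E[\mu(A_n(X_1))^k]\le k!$ for the Voronoi cell $A_n(X_1)$ of $X_1$. The stochastic comparison at the end of the proof of that lemma goes in the opposite direction to the one required.

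The limit law (2.1) is unaffected. Its proof needs only that these moments are bounded in $n$, which we verify in Lemma 1 below. The question in [7] about sub-Gaussian tails therefore has a positive answer in each dimension, and a negative answer if the constant must be universal.

## 3 Illustration: many tests for dimension reduction

To decide whether a component of a feature vector can be dropped, the test of [7] uses $T_n=S_n-\widetilde S_n$. Here $\widetilde S_n$ is computed from independent data with that component removed. Cumulants add over independent summands. Hence the standardized $T_n$ satisfies the cumulant bound in (2.3) with the larger of the two values of $\epsilon_n$, and by Lemma 5 below it also satisfies (2.4).

Suppose that $X$ has any number of components and that $M$ such statistics $T_n^{(1)},\dots,T_n^{(M)}$ are formed, each from at most $d$ components. Assume that $|Y|\le L$ and $\operatorname{Var}(Y\mid X)\ge b>0$, with $d,L,b$ fixed. The variance condition passes to subvectors of $X$. By (2.2) and (2.5), $\epsilon_n=O(n^{-1/2})$ uniformly over the tests.

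Fix $\alpha\in(0,1/2)$ and define $x_M$ by $1-\Phi(x_M)=\alpha/M$, so that $x_M^2\le2\log(M/\alpha)$. Then (2.4) gives
$$\sum_{j=1}^M\mathbb P\Big\{T_n^{(j)}-\mathbb ET_n^{(j)}\ge x_M\sqrt{\operatorname{Var}(T_n^{(j)})}\Big\}\to\alpha\qquad\text{whenever }\log M=o(n^{1/3}).$$
The features may be discrete, singular, or of mixed type. An additive error bound of order $n^{-1/2}$ would justify the normal Bonferroni quantile only for $M=o(\sqrt n)$. This statement concerns the fluctuations alone; an implemented test also needs to control the biases and variances.

## 4 Proofs

We first fix notation and prove three lemmas. Write $H=H_n$. Let $P$ be the law of a marked observation $Z=(X,Y,U)$ on $\mathcal Z=\mathcal X\times[-L,L]\times\mathbb T$. For $q=(x',y',t')$ and $w=(x,y,t)$, define
$$u(q,w)=\mu\{v:\rho(x',v)<\rho(x',x)\}+2|t-t'|_{\mathbb T}\;\mu\{v:\rho(x',v)=\rho(x',x)\}.$$
This is the probability that the query $q$ prefers $Z$ to $w$. For every $q$, the variable $u(q,Z)$ is uniform on $[0,1]$. The nearest neighbor of $q$ is almost surely the unique sample point that minimizes $u(q,\cdot)$. Therefore
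$$f_k(x)=k\int(1-u(q,w))^{k-1}P(dq),\qquad w=(x,y,t), \tag{4.1}$$
and the right-hand side does not depend on $y$ or $t$.

Deleting a Borel $\mu$-null set from $\mathcal X$, we may assume that $f_k\le H$ everywhere for $k\le n$. For any integer $k\ge1$, the integer $j=\lceil n/k\rceil$ satisfies $j\le n$ and $j-1\le(n-1)/k$. Hence
$$\int(1-u(q,w))^{(n-1)/k}P(dq)\le\frac{f_j(x)}j\le\frac{kH}n\qquad\text{for all }w\in\mathcal Z. \tag{4.2}$$

**Lemma 1.** *The bounds (2.2) hold. If $\mu$ has a density on $\mathbb R^d$, then $n^k\mathbb E[\mu(A_n(X_1))^k]\le(kH)^k$ for all integers $k\ge1$.*

*Proof.* The first part is the classical argument behind Stone's lemma [17]. By (4.1), $f_k(x)$ is the expected number of indices $i\le k$ for which $w$ is the nearest neighbor of $Z_i$ among $w$ and the $Z_j$, $j\le k$, $j\ne i$.

If $i$ and $j$ are two such indices and $X_i,X_j\ne x$, then
$$\|X_i-X_j\|\ge\max(\|X_i-x\|,\|X_j-x\|).$$
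So $X_i-x$ and $X_j-x$ form an angle of at least $\pi/3$. At most two such indices have $X_i=x$, because their marks must be adjacent to the mark of $w$ among the points located at $x$. Thus $f_k\le\tau_d+2$. If $\mu$ has a density, then almost surely no $X_i$ equals $x$ and the inequality is strict. This gives $f_k\le\kappa_d$.

For the second part, condition on $Z_1=w$. Given queries $q_1,\dots,q_k$ all belong to the cell of $w$ with probability at most
$$\min_i(1-u(q_i,w))^{n-1}\le\prod_{i=1}^k(1-u(q_i,w))^{(n-1)/k}.$$
Integrate over the queries and use (4.2). ∎

The next two lemmas concern a slightly more general sum. Let $I\subset\{1,\dots,N\}$. For $i\in I$, let $J_i\subset\{1,\dots,N\}\setminus\{i\}$ have $n$ elements, and suppose that no index belongs to more than $n$ of the sets $J_i$. For $\omega\in\mathcal Z^N$, let $\nu_i(\omega)$ be the index $j\in J_i$ with the lexicographically smallest *key* $(u(\omega_i,\omega_j),j)$. Given a measurable $g:\mathcal Z^2\to[-1,1]$, put
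$$g_i(\omega)=g(\omega_i,\omega_{\nu_i(\omega)}),\qquad T=\sum_{i\in I}g_i.$$
Under $P^N$, the variable $nS_n/L^2$ has this form: take $N=2n$, let $I$ index $D_n'$, and let each $J_i$ index $D_n$. Leave-one-out nearest neighbor sums on $n+1$ points have this form as well.

Let $\mathrm{TV}(Q,Q')=\sup_A|Q(A)-Q'(A)|$. For a product probability measure $Q=\bigotimes_jQ_j$ on $\mathcal Z^N$, define
$$\Sigma(Q)=\sum_j\mathrm{TV}(Q_j,P).$$
We also use product probability measures $R=\bigotimes_jR_j$ on $(\mathcal Z^2)^N$, with coordinates $(\omega_j,\tilde\omega_j)$. For these, put $\Sigma(R)=\sum_j\mathrm{TV}(R_j,\bar P)$, where $\bar P$ is the law of $(Z,Z)$. Write
$$\Delta_i=g_i(\tilde\omega)-g_i(\omega),\qquad\Delta=\sum_{i\in I}\Delta_i.$$

We now describe the effect on $R$ of revealing $\Delta_i$. Fix $i\in I$. For $l\in J_i$, let $K_l=(u(\omega_i,\omega_l),l)$ and $\tilde K_l=(u(\tilde\omega_i,\tilde\omega_l),l)$. Reveal the indices $\nu=\nu_i(\omega)$ and $\tilde\nu=\nu_i(\tilde\omega)$, together with the pairs with indices $i,\nu,\tilde\nu$. This determines $\Delta_i$.

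The conditional law $R^i$ is again a product measure. At most three of its factors are point masses at the revealed pairs. For each other $l\in J_i$, the factor is $R_l$ conditioned on $\{K_l>K_\nu,\ \tilde K_l>\tilde K_{\tilde\nu}\}$. The remaining factors are unchanged. Conditioning on an event moves a law, in total variation, by the probability of the complement. Therefore
$$\sum_j\mathrm{TV}(R^i_j,R_j)\le\xi_i:=3+\Lambda+\tilde\Lambda, \tag{4.3}$$
where
$$\Lambda=\sum_{l\in J_i}F_l\Big(\min_{j\in J_i}K_j\Big),\qquad F_l(t)=R\{K_l<t\mid\omega_i\},$$
and $\tilde\Lambda$ is defined in the same way from $\tilde\omega$.

**Lemma 2.** *For every product probability measure $R$ on $(\mathcal Z^2)^N$,*
$$\sum_{i\in I}\mathbb E_R\big[|\Delta_i|\,e^{\xi_i/8}\big]\le42H\,\Sigma(R).$$

*Proof.* By maximal coupling, there are independent triples $\zeta_j=(\omega_j,\tilde\omega_j,\omega_j^0)$ such that $(\omega_j,\tilde\omega_j)\sim R_j$, $\omega_j^0\sim P$, and the three components fail to coincide with probability $p_j=\mathrm{TV}(R_j,\bar P)$. Call $j$ *bad* if they fail to coincide, and *good* otherwise.

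Fix $i\in I$ and $j\in J_i$, and condition on $\zeta_i,\zeta_j$. Define $\Lambda_j$ and $\tilde\Lambda_j$ as $\Lambda$ and $\tilde\Lambda$, with $J_i\setminus\{j\}$ in place of $J_i$. (They are zero if $n=1$.) Since the $F_l$ are nondecreasing and at most one,
$$\xi_i\le5+\Lambda_j+\tilde\Lambda_j.$$
If a key $t$ satisfies $\sum_{l\ne j}F_l(t)>a$, then
$$\mathbb P\Big\{\min_{l\ne j}K_l\ge t\Bigm|\zeta_i,\zeta_j\Big\}=\prod_{l\ne j}(1-F_l(t))\le e^{-a}.$$
The set of such keys, if nonempty, is a countable increasing union of rays $\{t':t'\ge t\}$ starting at its own elements. Hence $\Lambda_j$ is conditionally dominated by a standard exponential variable. The same holds for $\tilde\Lambda_j$.

By the Cauchy–Schwarz inequality, $\mathbb E[e^{\xi_i/4}\mid\zeta_i,\zeta_j]\le2e^{5/4}<9$. A second application gives, for every event $A$,
$$\mathbb E[\mathbb 1_Ae^{\xi_i/8}\mid\zeta_i,\zeta_j]\le3\,\mathbb P\{A\mid\zeta_i,\zeta_j\}^{1/2}. \tag{4.4}$$

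Suppose that $i$ is good and $\Delta_i\ne0$. Consider the minimum of $u(\omega_i^0,\cdot)$ over all components of the triples indexed by $J_i$. If only good indices attained it, both configurations would select the smallest such index, and $\Delta_i$ would vanish. So there are a bad $j\in J_i$ and a component $w$ of $\zeta_j$ such that
$$u(\omega_i^0,w)\le u(\omega_i^0,\omega_l^0)\qquad\text{for all }l\in J_i\setminus\{j\}.$$
For fixed $j$ and a fixed component, this event has conditional probability $(1-u(\omega_i^0,w))^{n-1}$ given $\zeta_i,\zeta_j$. Also, $\omega_i^0$ has law $P$ and is independent of $\zeta_j$.

Take a union bound over $j$ and the three components, and add the case that $i$ is bad. By (4.4), and (4.2) with $k=2$,
$$\mathbb E\big[\mathbb 1_{\{\Delta_i\ne0\}}e^{\xi_i/8}\big]\le3p_i+\sum_{j\in J_i}p_j\cdot3\cdot3\cdot\frac{2H}n.$$
The sum over $i$ is at most $(3+18H)\Sigma(R)\le21H\Sigma(R)$. Finally, $|\Delta_i|\le2$. ∎

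The following lemma is the main step. Excluding zeros by comparing a partition function with its conditioned versions is a familiar strategy; see Barvinok [2], and Shao and Shi [16] for an approach through couplings. Here each summand depends on $n+1$ coordinates. We therefore compare all product measures at once, at a cost measured by $\Sigma$.

**Lemma 3.** *Let $r=1/(2500H)$. Then $M(z):=\mathbb E_{P^N}[e^{zT}]\ne0$ for all complex $z$ with $|z|\le r$.*

*Proof.* Whenever $M(z)\ne0$, put $\phi_z=e^{zT}/M(z)$.

*Step 1: a bound that improves itself.* Suppose that $|z|\le r$, that $M(z)\ne0$, and that
$$|\mathbb E_Q\phi_z|\le e^{\Sigma(Q)/16}\quad\text{for all product measures }Q. \tag{4.5}$$
We show that then
$$|\mathbb E_Q\phi_z|\le e^{\Sigma(Q)/32}\quad\text{for all product measures }Q. \tag{4.6}$$

Put $a_0(s)=1$ and $a_k(s)=s(s+16k)^{k-1}$ for $k\ge1$. These functions are nondecreasing on $[0,\infty)$, and for $s,\xi\ge0$ and $k\ge1$,
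$$a_{k-1}(s+\xi)\le(s+16k+\xi)^{k-1}\le(s+16k)^{k-1}e^{\xi/16}. \tag{4.7}$$
Let $R^{(1)}$ denote the law of $\omega$ under $R$. We claim that for all $k\ge0$ and all product measures $R$,
$$\big|\mathbb E_R[\Delta^k\phi_z(\omega)]\big|\le e^{\Sigma(R^{(1)})/16}\,(42H)^k\,a_k(\Sigma(R)). \tag{4.8}$$
For $k=0$ this is (4.5). For $k\ge1$, write
$$\mathbb E_R[\Delta^k\phi_z(\omega)]=\sum_{i\in I}\mathbb E_R\Big[\Delta_i\,\mathbb E_{R^i}[\Delta^{k-1}\phi_z(\omega)]\Big].$$
By (4.3), passing from $R$ to $R^i$ increases each of $\Sigma(R)$ and $\Sigma(R^{(1)})$ by at most $\xi_i$. By the induction hypothesis for $R^i$ and (4.7), the modulus of the sum is at most
$$e^{\Sigma(R^{(1)})/16}(42H)^{k-1}(\Sigma(R)+16k)^{k-1}\sum_{i\in I}\mathbb E_R\big[|\Delta_i|e^{\xi_i/8}\big].$$
Lemma 2 now gives (4.8).

Given $Q$, let $R_j$ be a maximal coupling of $P$ and $Q_j$. Then $\Sigma(R^{(1)})=0$ and $\Sigma(R)\le\Sigma(Q)$. Moreover $\phi_z(\tilde\omega)=e^{z\Delta}\phi_z(\omega)$, and $\Delta$ is bounded. Expanding the exponential, we get
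$$|\mathbb E_Q\phi_z|\le\sum_{k\ge0}\frac{(42H|z|)^k}{k!}\,a_k(\Sigma(Q)).$$
Recall the Lagrange inversion identity
$$1+\sum_{k\ge1}\frac{\theta(\theta+k)^{k-1}}{k!}(te^{-t})^k=e^{\theta t},\qquad\theta\ge0,\ 0\le t<1.$$
Take $\theta=\Sigma(Q)/16$ and $t=1/2$. Since $16\cdot42Hr=0.2688<\frac12e^{-1/2}$, we obtain (4.6).

*Step 2: continuation.* Let $\mathcal G$ be the set of $z$ with $|z|\le r$ such that
$$|\mathbb E_Qe^{zT}|\le|M(z)|\,e^{\Sigma(Q)/32}\quad\text{for all product measures }Q.$$
This set is closed and contains $0$. Taking a point mass for $Q$ shows that $M\ne0$ on $\mathcal G$.

Let $z_0\in\mathcal G$. Since $T$ is bounded, for $z$ close to $z_0$ we have $M(z)\ne0$ and $\sup_\omega|\phi_z-\phi_{z_0}|\le1/64$. The function $\phi_z-\phi_{z_0}$ has mean zero under $P^N$, and $\mathrm{TV}(Q,P^N)\le\Sigma(Q)$. Hence, for all $Q$,
$$|\mathbb E_Q\phi_z|\le e^{\Sigma(Q)/32}+\Sigma(Q)/32\le e^{\Sigma(Q)/16}.$$
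By Step 1, every such $z$ with $|z|\le r$ belongs to $\mathcal G$. Thus $\mathcal G$ is also relatively open, so it is the whole disc. ∎

### Proof of Theorem 2

Take $T=nS_n/L^2$, so that $|T|\le n$. By Lemma 3, $\log M(rz)=\sum_{k\ge1}c_kz^k$ is analytic on the closed unit disc. Its real part is at most $nr$, so Carathéodory's coefficient inequality gives
$$|c_k|=\frac{r^k|\Gamma_k(T)|}{k!}\le2nr. \tag{4.9}$$
For $k=2$ this says that $\operatorname{Var}(T)\le4n/r$, which is the variance bound.

For real $\lambda$ with $|\lambda|\le r/2$, summing (4.9) over $k\ge2$ gives
$$\log\mathbb Ee^{\lambda(T-\mathbb ET)}\le4n\lambda^2/r.$$
For $|\lambda|>r/2$ the same inequality holds, because the left-hand side is at most $2n|\lambda|$. Chernoff's bound yields $\mathbb P\{|T-\mathbb ET|\ge a\}\le2e^{-ra^2/(16n)}$. Put $a=t\sqrt n/L^2$. ∎

### Proof of Theorem 1

The bound (4.9) does not involve the actual variance, and using it directly would lose a factor of order $H$. The next lemma reduces the loss to a logarithm. It is a form of the quantitative Marcinkiewicz theorem, and the reflection argument is adapted from Michelen and Sahasrabudhe [14] and Eremenko and Fryntov [10]. We give a proof because we need the dependence on the ratio $B/v$.

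**Lemma 4.** *Let $V$ be a bounded centered random variable with variance $v>0$. Suppose that $\mathbb Ee^{zV}=e^{K(z)}$ for $|z|<1$, where $K(z)=\sum_{k\ge2}c_kz^k$ and $|c_k|\le B$. Put $\ell=4\log(28B/v)$. Then $|c_k|\le2v\ell^{k-2}$ for all $k\ge3$.*

*Proof.* Since $v=2c_2\le2B$, we have $\ell\ge8$. For $|z|\le0.6$, the coefficient bound gives $|K'(z)|\le6B$. Put $\psi(x,y)=\operatorname{Re}K(x+iy)$. Then $\psi(x,y)\le\psi(x,0)$, because $|\mathbb Ee^{(x+iy)V}|\le\mathbb Ee^{xV}$.

Fix $0<a\le1/\ell$. On the rectangle $|x|\le1/2$, $0\le y\le a$, consider the harmonic function
$$G(x,y)=\psi(x,y)-\psi(x,2a-y)+12Ba\cos\Big(\frac{\pi y}{2a}\Big)\frac{\cosh(\pi x/(2a))}{\cosh(\pi/(4a))}.$$
It vanishes on the top side and is nonnegative on the bottom side. It is also nonnegative on the vertical sides, because $|\psi(x,y)-\psi(x,2a-y)|\le12B(a-y)$ and $a\cos(\pi y/(2a))\ge a-y$.

By the minimum principle $G\ge0$, and so $\partial_yG(x,a)\le0$. Since $\partial_y\psi=-\operatorname{Im}K'$, for $|x|\le1/8$ we obtain
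$$\operatorname{Im}K'(x+ia)\ge-3\pi B\,\frac{\cosh(\pi x/(2a))}{\cosh(\pi/(4a))}\ge-19Be^{-1/(2a)}\ge-28Ba\,e^{-1/(4a)}\ge-va.$$
The third inequality uses $e^{-1/(4a)}\le4a/e$, and the last uses $a\le1/\ell$.

Therefore the function
$$F(z)=K'(z)+vz=2vz+\sum_{k\ge3}kc_kz^{k-1},$$
whose coefficients are real, has nonnegative imaginary part on the upper half of the circle $|z|=1/\ell$. We finish with the classical coefficient estimate for typically real functions. Since $|\sin j\theta|\le j\sin\theta$ on $[0,\pi]$,
$$\frac{k|c_k|}{\ell^{k-1}}=\frac2\pi\left|\int_0^\pi\operatorname{Im}F(e^{i\theta}/\ell)\,\sin((k-1)\theta)\,d\theta\right|\le(k-1)\frac{2v}\ell.\qquad∎$$

We also use the following result of Rudzkis, Saulis, and Statulevičius.

**Lemma 5** (see [8, Theorems 2.1 and 2.4]). *Let $W$ have mean $0$ and variance $1$, and suppose that $|\Gamma_k(W)|\le(k-2)!\,\epsilon^{k-2}$ for all $k\ge3$. Then $\sup_x|\mathbb P\{W\le x\}-\Phi(x)|\le C\epsilon$. For $0\le x\le c/\epsilon$,*
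$$\mathbb P\{W\ge x\}=(1-\Phi(x))\,e^{\theta_1\epsilon x^3}\big(1+\theta_2(1+x)\epsilon\big),$$
*where $\theta_1,\theta_2$ depend on $x$ and satisfy $|\theta_1|,|\theta_2|\le C$.*

Apply Lemma 4 to $V=r(T-\mathbb ET)$, with $T=nS_n/L^2$. By (4.9) we may take $B=2nr$, and $v=nr^2s_n^2/L^4$. Hence
$$\frac\ell{\sqrt v}=\frac{10^4HL^2}{s_n\sqrt n}\,\log\frac{140000\,HL^4}{s_n^2}\le C\epsilon_n.$$
Since $W_n=V/\sqrt v$ and $2k(k-1)\le12^{k-2}$ for $k\ge3$,
$$|\Gamma_k(W_n)|\le2\,k!\,(\ell/\sqrt v)^{k-2}\le(k-2)!\,(C\epsilon_n)^{k-2}.$$
Lemma 5, applied to $W_n$ and $-W_n$, gives the rest of (2.3) and (2.4). ∎

### Proof of Corollary 1

Let $X^*$ be the nearest neighbor of $X_1'$ in $D_n$, and regard the marks of the first sample as part of $D_n$. Then
$$s_n^2\ge\mathbb E\operatorname{Var}(Y_1'm_n(X_1')\mid D_n)=\mathbb E[M_2(X_1')M_2(X^*)]-\mathbb E\big[\mathbb E[S_n\mid D_n]^2\big].$$
The last expectation is at most $\mathbb ES_n^2=(\mathbb E[m(X_1')m(X^*)])^2+s_n^2/n$.

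By separability, $\rho(X^*,X_1')\to0$ in probability. So for bounded measurable $\varphi$ and bounded continuous $\tilde\varphi$,
$$\limsup_n\mathbb E|\varphi(X^*)-\varphi(X_1')|\le\big(1+\sup_nH_n\big)\|\varphi-\tilde\varphi\|_{L_1(\mu)}.$$
The right-hand side can be made arbitrarily small. Taking $\varphi=m$ and $\varphi=M_2$ gives $\liminf_ns_n^2\ge\sigma_1^2$. Thus $\epsilon_n=O(n^{-1/2})$, and the statements about $\delta_n$ and the tails follow from Theorem 1.

By Theorem 2, the sequence $n(S_n-\mathbb ES_n)^2$ is uniformly integrable. If $\mu$ has a density, (2.1) therefore gives $s_n\to\sigma$. ∎

### Proof of Theorem 3

**Proof of (i).** The upper bound follows from Theorem 1. For the lower bound, put $\eta=h\log h/\sqrt n$. We may assume that $\eta\le\eta_0$, where $\eta_0\le1$ is a small universal constant. Otherwise decrease $h$ until $\eta=\eta_0$; this shrinks the class and keeps $h\ge h_0$ if $n_0$ is large. Below, $h_0$ is taken sufficiently large.

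*The distribution.* Set
$$t_0=\log(h\log h),\qquad k=\Big\lceil\frac n{ht_0}\Big\rceil,\qquad p=\frac1{hk},\qquad t=np,\qquad\theta=(1-p)^n.$$
Then $0\le t_0-t\le t_0/k\le ht_0^2/n\le1$ and $np^2\le1$. Consequently
$$t\asymp\log h,\qquad\theta\asymp\frac1{h\log h}.$$

Let $A$ be uniform on $\{1,\dots,k\}$, let $Y\in\{0,1\}$ have $\mathbb P\{Y=0\}=1/h$, and let $\Theta$ be uniform on the unit sphere of $\mathbb R^D$, all independent. With $e_1,\dots,e_k$ the standard basis of $\mathbb R^k$, define $X\in\mathbb R^k\times\mathbb R^D$ by
$$X=(\tfrac32e_A,0)\ \text{ if }Y=0,\qquad X=(e_A,\Theta)\ \text{ if }Y=1.$$
Thus $\mu$ is carried by $k$ atoms, each of mass $p$, and $k$ spheres. Permutations of the $e_a$ and rotations of $\mathbb R^D$ preserve $\mu$. They act transitively on the atoms and on the union of the spheres. So each $f_j$ is constant on each of these two sets. Since $\int f_j\,d\mu=1$, we get $H_n\le h$.

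A point of the $a$-th sphere has squared distance $5/4$ from the $a$-th atom and $17/4$ from every other atom. As $D\to\infty$, the squared distance between two independent sphere points converges in probability to $2$ if they lie on the same sphere, and to $4$ otherwise. The sample $D_n$ contains a sphere point with probability $1-h^{-n}$. Hence, for $D$ large, outside an event of probability at most $2^{-n}$,
$$nS_n=T^\circ:=\#\{i:X_i'\text{ lies on a sphere whose atom is missed by }D_n\}.$$
Let $V$ be the number of atoms missed by $D_n$. Given $V$, the variable $T^\circ$ is binomial with parameters $n$ and $\beta V/n$, where
$$\beta=\frac{n(1-1/h)}k=(h-1)t\asymp h\log h.$$

*The cumulants of $V$.* As in the classical occupancy problem [18], $V$ is distributed as a sum of independent Bernoulli variables. To see this, let $G_j$ be the generating function of the number of missed atoms after $j$ observations. Then $G_0(x)=x^k$ and, for $x<1$,
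$$G_{j+1}(x)=G_j(x)+p(1-x)G_j'(x)=p(1-x)^{1+1/p}\frac d{dx}\big[(1-x)^{-1/p}G_j(x)\big].$$
Since $1/p>k$, every $G_j$ has degree $k$ and the bracket vanishes at $-\infty$. By Rolle's theorem and induction, all zeros of $G_n$ lie in $(-\infty,0]$, which proves the representation.

Let $\pi_1,\dots,\pi_k$ be the Bernoulli parameters and $\lambda=\mathbb EV=k\theta$. Then
$$\sum_a\pi_a^2=\lambda^2-\mathbb E[V(V-1)]=k^2\theta^2-k(k-1)(1-2p)^n.$$
Using $(1-p)^{2n}-(1-2p)^n\le np^2(1-p)^{2n-2}$, we obtain
$$\sum_a\pi_a^2\le k\theta^2+k^2np^2(1-p)^{2n-2}\le\lambda\theta(1+4t/h)\le\lambda/10.$$
Therefore $0.9\lambda\le\operatorname{Var}(V)\le\lambda$ and $\Gamma_3(V)\ge\lambda-3\sum_a\pi_a^2\ge0.7\lambda$.

*The cumulants of $S_n$.* Put $\Pi=\beta V/n\in[0,1]$. Conditioning on $V$ gives
$$\operatorname{Var}(T^\circ)=\beta^2\operatorname{Var}(V)+n\mathbb E[\Pi(1-\Pi)]\asymp\beta^2\lambda=n(1-1/h)\beta\theta\asymp n$$
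and
$$\begin{aligned}\Gamma_3(T^\circ)&=\beta^3\Gamma_3(V)+3n^2\operatorname{Cov}(\Pi,\Pi(1-\Pi))+n\mathbb E[\Pi(1-\Pi)(1-2\Pi)]\\&\ge(0.7\beta^3-3\beta^2-\beta)\lambda\ \ge\ c\,nh\log h.\end{aligned}$$
Here we used that $x(1-x)$ is $1$-Lipschitz on $[0,1]$. The second and third cumulants of $nS_n$ differ from those of $T^\circ$ by $O(n^32^{-n})$. Thus $s_n\asymp1$, which determines $b$, and
$$\Gamma_3(W_n)\ge c\eta.$$

*The Kolmogorov distance.* By (2.3), $|\Gamma_j(W_n)|\le(j-2)!(C\eta)^{j-2}$ for $j\ge3$. For small $\eta_0$, the cumulant expansion of the characteristic function gives, uniformly in $0\le y\le1$,
$$\mathbb E\sin(yW_n)=-\tfrac16\Gamma_3(W_n)\,y^3e^{-y^2/2}+O(\eta^2).$$
Fix a nonzero smooth function $\chi\ge0$ with compact support in $(0,1)$, and put $\varphi(x)=\int\sin(xy)\chi(y)\,dy$. This is an odd Schwartz function, so its normal expectation is zero. Integration by parts yields
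$$\|\varphi'\|_{L_1}\,\delta_n\ge|\mathbb E\varphi(W_n)|\ge c\eta-C\eta^2.$$
The constants do not depend on $\eta_0$. Choosing $\eta_0$ small proves (i).

**Proof of (ii) and (iii).** The upper bound in (ii) follows from Theorem 2, (2.2), and $H_n\le n$.

Let $k=\min(n,\kappa_d)$, and choose $k$ unit vectors with mutual distances greater than one. A *star* consists of $k+1$ small disjoint balls of equal radius, centered at the origin and at these vectors. We take the radius so small that every point of the star is closer to all points of the central ball than to any point of an outer ball not containing it.

Place $l$ translated stars far apart. Give each of their balls mass $p$, spread uniformly, where $1/(5n)\le p\le1/(4n)$. Spread any remaining mass over one further distant ball, and let $Y=0$ there. On the union $\mathcal S$ of the stars, let $Y$ be a fair $\{0,1\}$-valued coin given $X$. Then
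$$\mathbb E[S_n\mid D_n]=\frac12\sum_{j=1}^nY_j\,\mu(A_n(X_j)\cap\mathcal S).$$
Conditioning on $X_1,\dots,X_n$ gives
$$\operatorname{Var}(S_n)\ge\frac1{16}\,\mathbb E\sum_{j:X_j\in\mathcal S}\mu(A_n(X_j)\cap\mathcal S)^2.$$
The last expectation is the probability that two independent queries lie in $\mathcal S$ and have a common nearest neighbor in $\mathcal S$.

The two queries lie in the same star with probability $l(k+1)^2p^2$. Given this, consider the union of their balls and the central ball. With probability at least $np(1-3p)^{n-1}\ge1/20$, it contains exactly one point of $D_n$, and that point lies in the central ball. This point is then their common nearest neighbor. Hence
$$\operatorname{Var}(S_n)\ge\frac{l(k+1)^2p^2}{320}. \tag{4.10}$$

For (ii), take $l=\lceil4n/(k+1)\rceil$ and $p=1/(l(k+1))$. This is allowed because $4n\le l(k+1)\le5n$. Then (4.10) gives $n\operatorname{Var}(S_n)\ge k/1600$.

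For (iii), take $l=1$ and $p=1/(4n)$. Then $\operatorname{Var}(nS_n)\ge(k+1)^2/5120$, and $k\ge\sqrt n$ gives $s_n\ge1/72$. Also, $nS_n$ is nonnegative and at most the number of points of $D_n'$ in the star, whose mean is $(k+1)/4$. Therefore
$$W_n\ge-\frac{\mathbb E[nS_n]}{\sqrt{\operatorname{Var}(nS_n)}}\ge-\frac{\sqrt{5120}}4>-18.\qquad∎$$

## References

[1] Azadkia, M., Chen, L. and Han, F.: Bias correction for Chatterjee's graph-based correlation coefficient. arXiv:2508.09040, 2025.

[2] Barvinok, A.: On the zeros of partition functions with multi-spin interactions. arXiv:2406.04179, 2024.

[3] Baryshnikov, Yu., Eichelsbacher, P., Schreiber, T. and Yukich, J. E.: Moderate deviations for some point measures in geometric probability. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 44:422–446, 2008.

[4] Chatterjee, S.: A new method of normal approximation. *Annals of Probability*, 36:1584–1610, 2008.

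[5] Dette, H. and Han, F.: Efficient estimation of measures of functional dependence. arXiv:2610.25421, 2026.

[6] Devroye, L., Györfi, L., Lugosi, G. and Walk, H.: On the measure of Voronoi cells. *Journal of Applied Probability*, 54:394–408, 2017.

[7] Devroye, L., Györfi, L., Lugosi, G. and Walk, H.: A nearest neighbor estimate of the residual variance. *Electronic Journal of Statistics*, 12:1752–1778, 2018. Statements are quoted from the version dated March 27, 2018.

[8] Döring, H., Jansen, S. and Schubert, K.: The method of cumulants for the normal approximation. *Probability Surveys*, 19:185–270, 2022. Numbering as in arXiv:2102.01459.

[9] Eichelsbacher, P., Raič, M. and Schreiber, T.: Moderate deviations for stabilizing functionals in geometric probability. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 51:89–128, 2015.

[10] Eremenko, A. and Fryntov, A.: Stability in the Marcinkiewicz theorem. *Journal of Mathematical Physics, Analysis, Geometry*, 17, 2021.

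[11] Györfi, L., Pestov, V. G., Walk, H. and Weiss, R.: On $k$-nearest-neighbor regression in metric spaces. arXiv:2610.41896, 2026.

[12] Lachièze-Rey, R., Schulte, M. and Yukich, J. E.: Normal approximation for stabilizing functionals. *Annals of Applied Probability*, 29:931–993, 2019.

[13] Lin, Z. and Han, F.: Limit theorems of Chatterjee's rank correlation. arXiv:2204.08031, 2022.

[14] Michelen, M. and Sahasrabudhe, J.: Central limit theorems and the geometry of polynomials. arXiv:1908.09020, 2019.

[15] Radovanović, M., Nanopoulos, A. and Ivanović, M.: Hubs in space: popular nearest neighbors in high-dimensional data. *Journal of Machine Learning Research*, 11:2487–2531, 2010.

[16] Shao, S. and Shi, K.: Coupling independence implies zero-freeness. arXiv:2610.12456, 2026.

[17] Stone, C. J.: Consistent nonparametric regression. *Annals of Statistics*, 5:595–620, 1977.

[18] Vatutin, V. A. and Mikhailov, V. G.: Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles. *Theory of Probability and its Applications*, 27:734–743, 1982.
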